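# Inverse-Variance Weighting and the Uniform Convergence of Moment Forests

Claude

*Autonomous unpublished manuscript*

**Abstract**

A greedy tree that splits on noise cuts off very small leaves, and so can fail to converge uniformly at any polynomial rate. Moment forests weight their trees by precision. We show that the weights alone can remove the problem. We study a conditional mean that is constant on finitely many rectangular groups, which greedy splitting identifies in the population. Covariates are uniform, and errors are sub-exponential and identically distributed within groups. The trees have any fixed depth that reaches the groups, with no pruning, balance condition, or minimum leaf size. Each is weighted by its leaf size to the power $\gamma$, and their number diverges at any rate. For $1/2<\gamma\le1$, which includes inverse-variance weights, the forest equals the oracle that knows the groups up to $o_p(n^{-1/2})$. This holds uniformly outside a layer of width $n^{-1}\log^8n$ between groups. For $0<\gamma<1/2$ and trees deeper than needed, the uniform error is $n^{-\gamma+o_p(1)}$. With enough trees, inverse-variance weights retain the uniform rate $n^{-1/2+o(1)}$ under heteroskedasticity and at depth $o(\log n/\log\log n)$.

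Keywords: Moment Forests; End-Cut Preference; Uniform Convergence; Heterogeneous Treatment Effects

## 1 Introduction

A researcher who uses a forest to find the units with the largest treatment effects needs it to be accurate at all covariate values at once. Nekipelov, Novosad, and Ryan (2019) (NNR) make this a central aim of their moment forest. They emphasize the uniform rate $o(n^{-1/4})$ that plug-in estimators often require.

Later work has exposed an obstacle. When a node contains no signal, greedy splitting tends to cut off a thin slice at its edge. Cattaneo, Klusowski, and Tian (2022) (CKT) and Cattaneo, Klusowski, and Yu (2025) (CKY) show that the resulting trees have no polynomial uniform rate. This is so even when the true function is constant and the tree is honest. The usual remedies restrict how the tree may grow.

The moment forest has a feature that these results do not address. It reports

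$$\hat\theta(z)=\frac{\sum_{b=1}^Bw_b(z)\hat\theta_b(z)}{\sum_{b=1}^Bw_b(z)},\tag{1.1}$$

where $w_b(z)$ measures the precision of tree $b$ at $z$. NNR propose the inverse variance in their text and the inverse standard error in their Algorithm 2. Neither choice plays a role in their theory. We ask whether the weights by themselves deliver uniform convergence, and whether the choice between them matters.

We answer both questions for the moment condition $E[Y-\theta(Z)\mid Z]=0$, with uniform covariates and sub-exponential errors. The function $\theta$ is constant on finitely many rectangular groups that greedy splitting finds in the population. We set $w_b=(\text{leaf size})^\gamma$, so that the two proposals correspond to $\gamma=1$ and $\gamma=1/2$. Uniformity extends to the edge of the support and excludes only a layer of width $n^{-1}\log^8n$ between groups.

We make three contributions. The first two assume a fixed depth, $B\to\infty$, and errors that are identically distributed within groups.

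First, for $1/2<\gamma\le1$ the moment forest is uniformly within $o_p(n^{-1/2})$ of the sample means of the true groups (Theorem 1). Every tree may overfit, and the forest still pays no first-order price anywhere. The uniform rate $n^{-1/2}$ also holds when the same weights are applied to honest forests or to bagged trees.

Second, for $0<\gamma<1/2$ and trees deeper than needed, the uniform error of the moment forest is $n^{-\gamma+o_p(1)}$ (Theorem 2). The inverse standard error is therefore the weakest power weighting that attains the parametric exponent. The rate $o_p(n^{-1/4})$ holds for $\gamma>1/4$ and fails for $\gamma<1/4$.

Third, we allow heteroskedasticity and depths $D$ up to a small multiple of $\log n/\log\log n$. With $(\log n)^{CD}$ trees, the uniform error is $O_p(n^{-\min(\gamma,1/2)}(\log n)^{CD})$ (Theorem 3). This range extends far past depth of order $\log\log n$, at which CKT find that a single honest tree is no longer uniformly consistent.

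Section 2 gives an overview and discusses related work. Section 3 contains the theory, and Section 4 concludes.

## 2 An Overview and Examples

Weights can discount a small leaf only if other trees give the same point a large one. This must be true at every point, for the one data set at hand. Since all trees resample the same observations, they might all follow the same noise and cut off the same corner. The analysis is further complicated because each cut changes the conditional law of the noise that drives the next.

We show that resampling steers enough trees away from any given corner. The splitting criterion near a face behaves like a stationary process in the logarithm of the distance to that face. Suppose its maxima over successive ranges of distance decrease inward, and all exceed the criterion elsewhere. Then the tree spends all its spare cuts at that face, wherever within those ranges the cuts fall. The opposite half of the group stays in one large leaf. A Gaussian inequality shows that this configuration retains positive probability given the data. For deeper trees we produce a similar effect by tilting the resampling distribution, and we bound the cost of the tilt.

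Our work is closest to CKT and CKY. The end-cut preference goes back to Breiman, Friedman, Olshen, and Stone (1984); see also Ishwaran (2015) and Xu, Cai, and Tan (2026). The idea of comparing Darling–Erdős maxima over polynomial ranges is due to CKT, who apply it to the first cut of one tree. We need to control successive cuts, conditionally on the data. CKT also obtain nearly optimal pointwise rates for forests in the constant model, through subsampling and random feature selection. CKY list distributional approximation without balanced partitions as an open problem. Theorem 1 gives a uniform approximation for the weighted forest in our model.

Weighting by leaf size is the kernel random forest of Scornet (2016), whose rates concern partitions that ignore the outcomes. The uniform bounds of Wager and Walther (2015) assume sufficiently large leaves. Bettinger and Portier (2026) study forests with two independent bootstrap samples per tree, and obtain sup-norm rates for Lipschitz functions under conditions on leaf size and shape. Our class of functions is narrower, but we impose no condition on the leaves. At the other extreme of depth, Chetverikov, Shaikh, and Wilhelm (2026) prove inconsistency of standard forests grown to a fixed node size.

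### 2.1 Examples

**Randomized trials.** Let $y$ be an outcome and $W$ a treatment assigned with known probability $e$. With $Y=y(W-e)/(e(1-e))$, the function $\theta$ is the conditional average treatment effect. With one group, our model includes the benchmark that CKY use for inverse-probability-weighted trees.

**Resampling schemes.** Let $V$ and $V'$ count how often an observation enters a tree's structure sample and its estimation sample. NNR resample with replacement and then split the draws. If the number of draws is Poisson and each is allocated by a coin flip, $V$ and $V'$ are independent Poisson variables. This is the version of the moment forest that we analyze. Honest splitting (Athey and Imbens, 2016) corresponds to Bernoulli $V$ with $V'=1-V$. Poisson bagging corresponds to $V'=V$.

## 3 Econometric Theory

After defining the estimator, we proceed in five steps. We first show that the top of each tree finds the groups. Second, we show that enough trees keep any given point in a large leaf. Third, we prove oracle equivalence. Fourth, we find the exact exponent for weaker weights. Fifth, we let the depth grow.

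### 3.1 Setup: grouped parameters and weighted forests

The data $(Z_i,Y_i)$, $i\le n$, are i.i.d., with $Z$ uniform on $[0,1]^d$. Let $\varepsilon=Y-\theta(Z)$, so that $E[\varepsilon\mid Z]=0$. A *cut* divides a rectangle $R$ into $R^-$ and $R^+$ at a threshold in one coordinate. Its population gain is

$$\Gamma=\frac{|R^-||R^+|}{|R|}\big(\bar\theta(R^-)-\bar\theta(R^+)\big)^2,$$

where $|\cdot|$ is volume and $\bar\theta$ is the average of $\theta$.

**ASSUMPTION 1.** *There is a finite tree of cuts, of depth $D_0$, with leaves $R_1,\dots,R_K$ (the groups), such that $\theta=\theta_k$ on $R_k$. At each internal node, the tree's cut is the unique maximizer of $\Gamma$. The case $K=1$ is allowed.*

**ASSUMPTION 2.** *For some $c_0>0$, almost surely $E[|\varepsilon|\mid Z]\ge c_0$ and $E[e^{c_0|\varepsilon|}\mid Z]\le1/c_0$.*

We maintain these two assumptions throughout. The next is used only where stated.

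**ASSUMPTION 3.** *The law of $\varepsilon$ given $Z=z$ is the same for all $z\in R_k$, with variance $\sigma_k^2$.*

Let $(V,V')$ be nonnegative integer variables with an exponential moment, means $\mu,\mu'>0$, and $\operatorname{Var}V>0$. Tree $b$ uses copies $(V_{bi},V'_{bi})$ that are independent across $(b,i)$ and independent of the data. Suppressing $b$, write

$$N(A)=\sum_{Z_i\in A}V_i,\qquad S(A)=\sum_{Z_i\in A}V_i\varepsilon_i,\qquad S^\circ(A)=\sum_{Z_i\in A}\varepsilon_i.$$

Define $N'$ and $S'$ in the same way with $V'$. The criterion of a cut of $R$ with side $A$ is

$$\mathcal C=\frac{|T(A)-N(A)T(R)/N(R)|}{\sqrt{N(A)(1-N(A)/N(R))}},\qquad T(A)=\sum_{Z_i\in A}V_i(Y_i-a).\tag{3.1}$$

It does not depend on the constant $a$ or on the choice of side. Its square is the reduction in the sum of squared residuals.

**DEFINITION 1.** *Each tree is grown to depth $D\ge\max(D_0,1)$. At each node it maximizes $\mathcal C$ over all cuts with $N>0$ on both sides, breaking ties from the structure sample. A node with no such cut is terminal. If $L$ is the leaf containing $z$, then $\hat\theta_b(z)$ is the $V'$-weighted mean of $Y$ in $L$, and $w_b(z)=N'(L)^\gamma$, where $0<\gamma\le1$. The forest is (1.1), with $0/0=0$.*

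Thus every coordinate is eligible at every node, as in the simulations of NNR, and a depth cap replaces their stopping rules. Put

$$\ell=\log^8n,\qquad u=\sqrt{2\log\log n}.$$

Let $\mathcal Z_n$ be the set of points farther than $\ell/n$ from every group other than their own, and let $\|\cdot\|$ be the supremum over $\mathcal Z_n$. When $K=1$, $\mathcal Z_n$ is the whole cube. The oracle $\tilde\theta(z)$ is the full-sample mean of $Y$ in the group containing $z$.

Constants $c,C>0$ may change from line to line. They may depend on $\gamma$, on the distributions, and, except in Section 3.6, on $D$.

### 3.2 Recovery of the groups

For a face $F$ of a nonrandom rectangle $R$ and $0\le t\le n|R|$, let $F_t$ be the slab of $R$ adjacent to $F$ with volume $t/n$.

**LEMMA 1.**

*(a) With probability $1-O(n^{-10})$, all $V_i,V_i',|\varepsilon_i|$ are at most $C\log n$, and for all rectangles $L$,*

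$$\Big|\sum_{Z_i\in L}U_i-nE[U\mathbf 1\{Z\in L\}]\Big|\le C\big(\sqrt{n|L|\log n}+\log^3n\big).$$

*Here $U$ is $\varepsilon^2$, or the product of one of $1,V,V'$ with one of $1,\theta(Z),\varepsilon$.*

*(b) Fix $\lambda_1,\lambda_2$ and let $X=\lambda_1S(L_1)+\lambda_2S^\circ(L_2)$. Uniformly over $h\ge\log^5n$ and rectangles $L_1,L_2\subset F_h$,*

$$|X|\le u\big(\operatorname{sd}(X)+o_p(\sqrt h)\big).$$

*(c) Over a nonrandom range on which $1+t$ varies by a factor of at most $\ell^5$, we have $\sup|S(F_t)|/\sqrt{1+t}=O_p(\sqrt u)$.*

*(d) Over rectangles, $E\sup_LS'(L)^2\le Cn$. For $\ell/n\le\delta\le1$,*

$$E\sup_{|L|\le\delta}|S'(L)|\le C\sqrt{n\delta\log(2/\delta)}.$$

*Proof:*
The exponential moments allow truncation at $C\log n$, with a negligible change in means. The summands are then $O(\log^2n)$. For (a), apply Bernstein's inequality to the rectangles of a grid with mesh $1/n$. Rounding a rectangle to the grid affects $O(\log n)$ observations, with the stated probability.

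For a VC class with envelope $H$, the supremum of the centered sums has $L^2$ norm at most $C(nEH^2)^{1/2}$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). This gives the first bound in (d), and gives $E\sup|X|\le C\sqrt h$ in (b). By Bousquet's (2002) inequality, the supremum over those $X$ with $\operatorname{sd}(X)\le s$ exceeds

$$s\sqrt{2x}+C\sqrt h+Cx\log^2n$$

with probability at most $e^{-x}$. Take $x=(1+\delta)\log\log n$. Take a union bound over dyadic $h$ and over the $O(1/\delta)$ relevant multiples $s$ of $\delta\sqrt h$. Since $\delta$ is arbitrary, (b) follows.

For (c), Doob's and Rosenthal's inequalities, applied given the covariates, yield $E\sup_{t\le h}S(F_t)^4\le Ch^2$ for $h\ge1$. The range meets $O(u^2)$ dyadic intervals, so the normalized supremum has fourth moment $O(u^2)$.

Finally, Corollary 5.1 of Chernozhukov, Chetverikov, and Kato (2014) bounds the last expectation in (d) by $C\sqrt{n\delta\log(2/\delta)}+C\|\max_iV_i'|\varepsilon_i|\|_{L^2}\log(2/\delta)$. The second term is $O(\log^3n)$ and is absorbed by the first. Q.E.D.

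Call a tree *regular* if the event in Lemma 1(a) holds. The next lemma is a standard break-point argument; compare Bai (1997).

**LEMMA 2.** *For large $n$, the top of a regular tree has the same shape and splitting coordinates as the tree in Assumption 1. Its nodes $\hat R_1,\dots,\hat R_K$ have faces within $C\log^3n/n$ of those of the groups. These distances are also $O_p(1/n)$.*

*Proof:*
We argue by induction from the root. Consider a population node with optimal threshold $s$. Rescale its splitting coordinate to $[0,1]$. Between group boundaries, $\Gamma(t)$ is a multiple of

$$\frac{(a+bt)^2}{t(1-t)}=\frac{a^2}{t}+\frac{(a+b)^2}{1-t}-b^2,$$

which is convex. Since $s$ is the unique maximizer, $\Gamma(t)\le\Gamma(s)-c|t-s|$ near $s$.

By Lemma 1(a), $\mathcal C^2/(\mu n)\to\Gamma$ uniformly over cuts with both sides of volume at least $\delta$. For other cuts, $\mathcal C^2/n\le C\delta+o(1)$. Hence the sample cut uses the right coordinate, and its threshold $\hat s$ tends to $s$.

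Near $s$, $\mathcal C^2/n$ is a smooth function of the four sums in (3.1), each divided by $n$. The mean value theorem gives

$$\mathcal C^2(t)-\mathcal C^2(s)\le-cn|t-s|+C\Phi(t),$$

where $\Phi(t)$ is the total absolute deviation of $N$ and $T$ from their means on the slab between $s$ and $t$. Thus $n|\hat s-s|\le C\Phi(\hat s)$, and Lemma 1(a) gives $n|\hat s-s|\le C\log^3n$.

For such $t$, the slabs of the sample node and of the population node differ within a nonrandom set of volume $O(n^{-2}\log^6n)$. With probability tending to one, that set contains no observation. For the population slabs, $E\sup_{n|t-s|\le h}\Phi(t)\le C\sqrt h$. Markov's inequality, summed over dyadic $h\ge r$, gives $P(n|\hat s-s|>r)\le Cr^{-1/2}+o(1)$. Q.E.D.

In particular, the sum of $(1+V_i)(1+|Y_i|)$ over $\hat R_k\triangle R_k$ is $O_p(1)$.

### 3.3 Steering the spurious cuts

Fix a group $R_k$ and one of its faces $F$, and take $a=\theta_k$ in (3.1).

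**DEFINITION 2.** *The* main leaf *$G_k$ is reached from $\hat R_k$ by always moving to the child of larger volume. It is empty if the top of the tree is not as in Lemma 2. A cut parallel to $F$ has* position *$t$ if it separates $F_t$ from the rest of $R_k$. A* trimmed node *is $\hat R_k$ itself, for which we set $\tau=0$, or the part of $\hat R_k$ beyond such a cut at a position $\tau\le n^{1/3}$.*

Let $R^\flat=R_k\setminus F_{n^{1/3}}$. Let $M^\flat$ be the supremum of $|S(F'_t)|/\sqrt t$ over all faces $F'$ of $R^\flat$ and all $t\ge1$. By Lemma 1(b) and (c), $M^\flat\le Cu$ with probability tending to one.

**LEMMA 3.** *The following hold uniformly over the trimmed nodes of a regular tree.*

*(a) A cut parallel to $F$ at a position $t\in[\tau+\ell,\ell n^{1/3}]$ has*

$$\sqrt\mu\,\mathcal C=\big(1+O(\log^{-3}n)\big)\frac{|S(F_t)-S(F_\tau)|}{\sqrt{t-\tau}}+o(1/u).$$

*(b) A cut that is not parallel to $F$, or has position above $\ell n^{1/3}$, satisfies*

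$$\sqrt\mu\,\mathcal C\le\max\{M^\flat,O_p(\sqrt u)\}+o_p(1/u).$$

*So does a cut of $\hat R_k$ itself at a position below $\ell$.*

*Proof:*
In (a), Lemmas 1(a) and 2 show that the side $A$ next to $F$ has

$$T(A)=S(F_t)-S(F_\tau)+O(\log^3n),\qquad N(A)=\mu(t-\tau)\big(1+O(\log^{-3}n)\big).$$

The whole node has $T/N=O(\sqrt{\log n/n})$. Substituting in (3.1) gives (a).

In (b), let $A$ be the side of smaller volume. Let $A^\flat$ be the slab of $R^\flat$ on that side of the cut, and put $t=n|A^\flat|$. The whole node has $T=S(R^\flat)+o(\sqrt n)=O_p(\sqrt n)$.

Suppose $t\ge\ell$. The part of $A$ in $F_{n^{1/3}}$ has volume $O(t/(n\ell))$. So Lemma 1(a) gives $T(A)=S(A^\flat)+o(\sqrt t/u)$ and $N(A)=\mu t(1+O(\log^{-3}n))$. For $t\le n/\ell$ we obtain $\sqrt\mu\,\mathcal C=|S(A^\flat)|/\sqrt t+o_p(1/u)$. For $t>n/\ell$ we obtain $\mathcal C\le C|S(A^\flat)|/\sqrt t+O_p(1)$, which is $O_p(\sqrt u)$ by Lemma 1(c).

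Suppose $t<\ell$. With probability tending to one, no such $A$ contains an observation in $F_{n^{1/3}}$. Hence $T(A)=S(A^\flat)+O_p(1)$ and $N(A)\ge\max\{1,N(A^\flat)-O_p(1)\}$. Chebyshev's inequality on dyadic slabs gives $\sup_t(1+t)/(1+N(A^\flat))=O_p(1)$. Lemma 1(c) now yields $\mathcal C=O_p(\sqrt u)$. The same argument, with $F_t$ in place of $A^\flat$, proves the last claim. Q.E.D.

**LEMMA 4.** *Under Assumption 3 and for fixed $D$, $|G_k\triangle R_k|\to0$ in probability.*

*Proof:*
Suppose the faces of the current node converge in probability to those of $R_k$. The process $n^{-1/2}S(\cdot)$ on rectangles is Donsker. So, at relative thresholds $x\in[\delta,1-\delta]$, the criterion in each coordinate converges weakly to a positive multiple of $|\mathbb B(x)|/\sqrt{x(1-x)}$, where $\mathbb B$ is a Brownian bridge.

The maximum over $[\delta,1-\delta]$ is therefore tight. By the law of the iterated logarithm, the limiting maximum over $[\delta',1-\delta']$ diverges as $\delta'\to0$. Thus, for every $\delta$, the chosen threshold lies outside $[\delta,1-\delta]$ with probability tending to one. The larger child again converges to $R_k$, and we repeat the argument at most $D$ times. Q.E.D.

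The next lemma uses three published results.

1. Partial sums of centered i.i.d. vectors with finite third moments can be coupled to a Brownian motion with the same covariance, with error $O(j^{1/3})$ almost surely at step $j$ (Einmahl, 1987).

2. There is a sequence $c_n\sim u$ with the following property. If $W$ is a standard Brownian motion and $\log T_n/\log n\to a>0$, then $u(\sup_{1\le t\le T_n}|W(t)|/\sqrt t-c_n)$ has limiting distribution function $\exp(-ae^{-x})$ (Darling and Erdős, 1956).

3. If $(W,W_0)$ is a pair of standard Brownian motions with constant correlation $r\in(0,1)$, then for measurable sets of paths $\mathcal A,\mathcal E$,
$$P(W\in\mathcal A,W_0\in\mathcal E)\ge\{P(W\in\mathcal A)P(W_0\in\mathcal E)\}^{1/(1-r)}.$$
This is reverse hypercontractivity (Borell, 1982; Mossel, Oleszkiewicz, and Sen, 2013).

Let $v=\sigma_k^2EV^2$ and fix $\eta\in(0,1/3)$. Call a regular tree *steered to $F$* if two conditions hold. First, $G_k$ is a trimmed node. Second, the cut of $\hat R_k$, if there is one, is parallel to $F$ at a position $t\in[\ell^5,n^\eta]$ with $|S(F_t)|\ge c_n\sqrt{vt}$.

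**LEMMA 5.** *Suppose Assumption 3 holds, $D$ is fixed, and $B\to\infty$. Then the fraction $\hat p$ of trees steered to $F$ satisfies $1/\hat p=O_p(1)$.*

*Proof:*
Choose $0=\eta_0<\eta_1=\eta<\dots<\eta_{D+1}=1/3$. Put $t_j=n^{\eta_j}$ and

$$M_j=\sup_{\ell t_{j-1}\le t\le t_j}\frac{|S(F_t)|}{\sqrt{vt}}.$$

For $x>0$, let $\mathcal S$ be the event

$$M_1>M_2>\dots>M_{D+1}>c_n+x/u,\quad\text{with every gap at least }1/u.$$

Let $\mathcal R$ be the event $M^\flat/\sqrt v\le c_n+x/u$.

*Step 1. On $\mathcal S\cap\mathcal R$ the tree is steered, except with probability $o(1)$.* Suppose that the node facing the $j$th cut below $\hat R_k$ is trimmed, with $\tau\le t_{j-1}$. For positions $t\in[\ell t_{j-1},\ell n^{1/3}]$, Lemmas 3(a) and 1(a) give

$$\sqrt{\mu/v}\,\mathcal C=|S(F_t)|/\sqrt{vt}+o(1/u).$$

On this scale, some cut attains $M_j-o(1/u)$. The ranges $[t_i,\ell t_i]$ contribute only $O_p(\sqrt u)$, by Lemma 1(c). With Lemma 3(b), it follows that every cut beyond position $t_j$, and every cut not parallel to $F$, attains at most $M_j-1/u+o_p(1/u)$.

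The chosen cut is therefore parallel to $F$ with position at most $t_j$, which continues the induction. For the first cut, Lemmas 3(b) and 1(c) exclude positions below $\ell^5$. The display then gives $|S(F_t)|/\sqrt{vt}\ge M_1-o(1/u)\ge c_n$.

*Step 2. $P(\mathcal S\mid\text{data})$ is bounded away from zero in probability.* Fix $m$ trees and order the observations in $R_k$ by distance to $F$. The vectors $(V_{bi}\varepsilon_i)_{b\le m}$ are i.i.d. and independent of the locations. Their coordinates have variance $v$ and correlation $r^2=\mu^2/EV^2<1$.

A dyadic maximal inequality shows that $F_t$ contains $t+O_p(t^{0.6})$ observations, uniformly in $t\ge1$. By result 1 and the usual bound on Brownian increments,

$$S_b(F_t)=\sqrt v\,W_b(t)+O_p(t^{1/3})\quad\text{uniformly in }t\ge1.\tag{3.2}$$

Here $W_b=rW_0+\sqrt{1-r^2}\,\tilde W_b$, for independent standard Brownian motions $W_0,\tilde W_1,\dots,\tilde W_m$. For $t\ge\ell$, the error in (3.2) is $o_p(\sqrt t/u)$.

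Let $\mathcal A$ be the Brownian version of $\mathcal S$, with gaps $2/u$. Subtracting $W(t_{j-1})$ on the $j$th range changes its maximum by $O_p(\ell^{-1/2})$ and makes the maxima independent. Result 2 and Brownian scaling then give $P(W_1\in\mathcal A)\ge p>0$ for large $n$.

Apply result 3 to the set $\mathcal E$ on which $P(W_1\in\mathcal A\mid W_0)\le y$. This gives $P(W_0\in\mathcal E)\le y^{1-r}/p$. The probability that no $W_b$ lies in $\mathcal A$ is thus at most $y^{1-r}/p+(1-y)^m$. By (3.2), $p_n=P(\mathcal S\mid\text{data})$ satisfies

$$E(1-p_n)^m\le y^{1-r}/p+(1-y)^m+o(1).$$

Given $\delta>0$, choose $y$ and then $m$ so that the right side is at most $\delta+o(1)$. Then $P(p_n\le1/(2m))\le2\delta+o(1)$.

*Step 3. Combining the events.* Apply (3.2) and result 2 to each face of $R^\flat$, using Lemma 1(c) for $t\le\ell$. This shows that we can choose $x$ with $P(\mathcal R^c)\le\delta$ for large $n$. Then $P(\mathcal R\mid\text{data})\ge1/2$ with probability at least $1-2\delta$.

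The events $\mathcal S$ and $\mathcal R$ involve the multiplicities of disjoint sets of observations, so they are independent given the data. Hence, with probability at least $1-4\delta-o(1)$, a tree is steered with conditional probability at least $1/(5m)$. The trees are conditionally i.i.d. and $B\to\infty$, so the lemma follows. Q.E.D.

### 3.4 Uniform equivalence with the oracle

Write $a_b(z)=w_b(z)(\hat\theta_b(z)-\theta(z))$, and let $\bar a$ and $\bar w$ be averages over trees. Then $\hat\theta-\theta=\bar a/\bar w$. By the Cauchy–Schwarz inequality, irregular trees contribute $O_p(n^{-3})$ to $\|\bar a\|$ and $\|\bar w\|$. We ignore them below.

In a regular tree, a point $z\in R_k\cap\mathcal Z_n$ lies in a leaf $L\subset\hat R_k$. By Lemmas 1(a) and 2, $|a_b(z)|\le\ell$ if $n|L|<\ell$. If $n|L|\ge\ell$, then

$$a_b(z)=N'(L)^{\gamma-1}\big(S'(L\cap R_k)+O(\log^3n)\big),\qquad N'(L)\sim\mu'n|L|\sim\mu'n|L\cap R_k|.\tag{3.3}$$

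Consequently, at any depth,

$$\|\bar a\|=O_p\big(\ell\,n^{\max(\gamma-1/2,\,0)}\big).\tag{3.4}$$

For the denominator, take two opposite faces of each group. Every $z\in R_k\cap\mathcal Z_n$ belongs to all trimmed nodes of the face farther from it. Let $\hat q$ be the smallest, over these $2K$ faces, of the fraction of trees that are regular and have a trimmed main leaf. Then

$$\inf_{\mathcal Z_n}\bar w\ge c\,\hat q\,n^\gamma.\tag{3.5}$$

**THEOREM 1.** *Suppose Assumptions 1–3 hold, $D\ge\max(D_0,1)$ is fixed, $B\to\infty$, and $1/2<\gamma\le1$. Then $\|\hat\theta-\theta\|=O_p(n^{-1/2})$. If $V$ and $V'$ are independent, as in the moment forest, then*

$$\|\hat\theta-\tilde\theta\|=o_p(n^{-1/2}).$$

*Proof:*
Fix $k$ and define, over rectangles,

$$\Psi(\delta)=\sup_{\ell/n\le|L|\le\delta}\frac{|S'(L\cap R_k)|}{\sqrt n\,|L|^{1-\gamma}}.$$

Lemma 1(d) gives $E\Psi(\delta)\le C\sum_{2^{-j}\le2\delta}2^{-j(\gamma-1/2)}\sqrt{j+1}$, which tends to zero with $\delta$. The supremum over $|L|>\delta$ is bounded in $L^2$. Hence $\Psi(1)$ is uniformly integrable.

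By Lemma 4, the leaves in $\hat R_k$ other than $G_k$ have volume $o_p(1)$. On them, $n^{1/2-\gamma}a_b$ and $n^{-\gamma}w_b$ are therefore $o_p(1)$. Also $S'(G_k\cap R_k)=S'(R_k)+o_p(\sqrt n)$. Put $\kappa=\mu'|R_k|$ and $J_b(z)=\mathbf 1\{z\in G_{kb}\}$. By (3.3),

$$n^{1/2-\gamma}a_b(z)=\kappa^{\gamma-1}J_b(z)\frac{S_b'(R_k)}{\sqrt n}+o_p(1),\qquad n^{-\gamma}w_b(z)=\kappa^\gamma J_b(z)+o_p(1).$$

The suprema of these remainders over $R_k\cap\mathcal Z_n$ are uniformly integrable. They therefore vanish in $L^1$, and so do their averages over any number of trees.

We have $B^{-1}\sum_bJ_b(z)\ge\hat q$, and $1/\hat q=O_p(1)$ by Lemma 5. Thus, uniformly in $z\in R_k\cap\mathcal Z_n$,

$$\sqrt n\big(\hat\theta(z)-\theta_k\big)=\frac{\sum_bJ_b(z)S_b'(R_k)}{\kappa\sqrt n\sum_bJ_b(z)}+o_p(1).\tag{3.6}$$

Since $B^{-1}\sum_b|S_b'(R_k)|=O_p(\sqrt n)$, the first claim follows.

Now suppose $V$ and $V'$ are independent, and put $\Delta_b(A)=S_b'(A)-\mu'S^\circ(A)$. Condition on the data and all structure samples. The $J_b$ are then fixed. The $\Delta_b(R_k)$ are independent and centered, with variance at most $C\sum_i\varepsilon_i^2$.

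As $z$ varies, the vector $(J_b(z))_{b\le B}$ takes at most $(4B+1)^d$ values. Symmetrization and Hoeffding's maximal inequality give

$$\sup_z\Big|\frac1B\sum_bJ_b(z)\Delta_b(R_k)\Big|=O_p\Big(\sqrt{\frac{n\log(4B+1)}{B}}\Big)=o_p(\sqrt n).$$

So (3.6) equals $S^\circ(R_k)/(\sqrt n|R_k|)+o_p(1)$. The oracle has the same expansion. Q.E.D.

Thus $\sqrt n(\hat\theta-\theta)$ is uniformly close to a function that is constant on groups, whose values are asymptotically independent $N(0,\sigma_k^2/|R_k|)$.

Theorem 1 also holds for the weights $(N'(L)/s_L^2)^\gamma$, where $s_L^2$ is the leaf's estimation-sample variance, truncated to a fixed compact interval in $(0,\infty)$. The extra factor is bounded above and below, and converges in probability to a constant on $G_k$. It therefore cancels in (3.6).

### 3.5 The exact exponent for weaker weights

When $\gamma<1/2$, one small leaf can matter more than a main leaf. To turn this into a lower bound, we must rule out cancellation across trees. We show that when a resample selects a cut, the original errors lean in the same direction throughout the slab that is cut off.

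**THEOREM 2.** *Suppose Assumptions 1–3 hold, $D\ge\max(D_0,1)$ is fixed, $B\to\infty$, and $0<\gamma\le1/2$. Then $\|\hat\theta-\theta\|=O_p(n^{-\gamma}\log^8n)$. If also $\gamma<1/2$, $D>D_0$, and $V$ and $V'$ are independent, then*

$$\frac{\log\|\hat\theta-\theta\|}{\log n}\xrightarrow{p}-\gamma.$$

*Proof:*
The upper bound follows from (3.4), (3.5), and Lemma 5. For the lower bound, fix $k$, $F$, and $\eta\in(0,1/3)$. Since $\|\bar w\|=O_p(n^\gamma)$, it suffices to show that $P(\|\bar a\|\ge n^{-\eta})\to1$.

*Step 1. Selected slabs have a common sign.* Fix $M>1$ and a small $\zeta>0$, and put $c_1=\mu\sigma_k^2/\sqrt v$. For $s=\pm1$, call $(t,s)$ *aligned* if

$$sS^\circ(L)\ge u\Big(c_1\frac{n|L\cap F_t|}{\sqrt t}-\zeta\sqrt t\Big)\quad\text{for all rectangles }L\subset F_{Mt}.\tag{3.7}$$

This is a property of the data alone. For $\lambda>0$, let $X=S(F_t)-\lambda S^\circ(L)$. Its variance is at most $vt-2\lambda\mu\sigma_k^2n|L\cap F_t|+\lambda^2\sigma_k^2Mt$. By concavity of the square root,

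$$\operatorname{sd}(X)\le\sqrt{vt}-\lambda c_1\frac{n|L\cap F_t|}{\sqrt t}+C\lambda^2M\sqrt t.$$

Suppose $t\in[\ell^5,n^\eta]$ and $sS(F_t)\ge c_n\sqrt{vt}$. Since $\lambda sS^\circ(L)=sS(F_t)-sX$, Lemma 1(b) gives

$$sS^\circ(L)\ge u\Big(c_1\frac{n|L\cap F_t|}{\sqrt t}-C\lambda M\sqrt t-o_p(\sqrt t)\Big).$$

For small fixed $\lambda$, this implies (3.7) with probability tending to one.

Because $D>D_0$, every steered tree cuts $\hat R_k$. Let $t_b$ be the position of that cut and $s_b$ the sign of $S_b(F_{t_b})$. Call the tree *marked* if $(t_b,s_b)$ is aligned. The marked fraction is $\hat p-o_p(1)$.

*Step 2. Integration over a slab.* For $t\in[\ell^5,n^\eta]$, let $I_b(t)=n\int_{F_t\cap\mathcal Z_n}a_b(z)\,dz$. Consider the leaves $L\subset\hat R_k$ of a regular tree with $n|L|\ge\ell$. Put $\bar L=L\cap R_k$, and let $h=h(L)$ be minimal such that $\bar L\subset F_h$. By (3.3),

$$I_b(t)=\sum_L\omega(L,t)\big(\mu'S^\circ(\bar L)+\Delta_b(\bar L)\big)+O(\ell^2t^\gamma),\tag{3.8}$$

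where

$$0\le\omega(L,t)=n|L\cap F_t\cap\mathcal Z_n|\,N'(L)^{\gamma-1}\le Ch^\gamma\min(1,t/h)\le Ct^\gamma.$$

The first upper bound uses $|\bar L\cap F_t|/|\bar L|\le\min(1,t/h)$ and $n|\bar L|\le h$.

Set $\beta=(1/2-\gamma)/2$ and $\psi(h,t)=e^{-\beta|\log(h/t)|}$. Then

$$\omega(L,t)\sqrt h\le Ct^{\gamma+1/2}\psi(h,t)^2.\tag{3.9}$$

Let $(t,s)$ be aligned. If $h/t\in[1/M,M]$, use (3.7) and $\omega\le Ct^\gamma$. Otherwise use (3.9) and the bound $|S^\circ(\bar L)|\le Cu\sqrt h$ from Lemma 1(b). With probability tending to one, every such leaf of every regular tree satisfies

$$s\,\omega(L,t)S^\circ(\bar L)\ge-\delta\,ut^{\gamma+1/2}\psi(h,t),\qquad\delta=C(\zeta M^\beta+M^{-\beta}).\tag{3.10}$$

Now take a marked tree with $s_b=s$ and $t/2\le t_b\le t$. The child that it cuts off contains a leaf with $\bar L\subset F_{t_b}$ and $n|\bar L|\ge2^{-D}t_b$. For that leaf, $\omega(L,t)\ge ct^\gamma$. If $\zeta\le c_12^{-D-1}$, alignment of $(t_b,s)$ gives

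$$s\,\omega(L,t)S^\circ(\bar L)\ge c\,ut^{\gamma+1/2},\tag{3.11}$$

with $c$ independent of $M$ and $\zeta$.

*Step 3. Summation over scales.* Classify the marked trees by $s_b$ and $\lfloor\log_2t_b\rfloor$. Represent each nonempty class by its sign $s$ and its largest position $t$. There are $O(\log n)$ representatives. Summing over them, $\sum_{(t,s)}\psi(h,t)\le C$ for every $h$. Equations (3.8)–(3.11) yield

$$\sum_{(t,s)}\frac{s\,B^{-1}\sum_bI_b(t)}{ut^{\gamma+1/2}}\ge c\hat p-C\delta-\frac C{uB}\sum_b\sum_L\frac{|\Delta_b(\bar L)|}{\sqrt{h(L)}}-o_p(1).$$

The remainders in (3.8) contribute only $O(\ell^{-1/2}\log n)$, since $t\ge\ell^5$.

Given the data and the structure samples, $\Delta_b(\bar L)$ is centered with variance at most $C\sum_{Z_i\in F_h}\varepsilon_i^2$. By Lemma 1(a), this is at most $Ch$ for all $h\ge\ell/2$, with probability tending to one. The third term on the right is therefore $O_p(1/u)$.

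By Lemma 5, we can choose $p>0$ so that $\hat p\ge p$ with limiting probability as close to one as we like. Choose $M$ and then $\zeta$ so that $C\delta<cp/2$. On that event, up to probability $o(1)$, some representative has $|B^{-1}\sum_bI_b(t)|\ge c\,p\,t^{\gamma+1/2}/\log n$. The left side is at most $t\|\bar a\|$, and $t\le n^\eta$. Hence $\|\bar a\|\ge c\,p\,n^{-\eta/2}/\log n\ge n^{-\eta}$ for large $n$. Q.E.D.

### 3.6 Extension to deeper trees and heteroskedastic errors

Lemma 5 relies on a fixed depth and on equal variances at all faces. We now dispense with both. We tilt the resampling distribution so that the structure sample contains an oscillating signal near one face. Each cut then exposes an attractive next cut just beyond it.

**THEOREM 3.** *Suppose Assumptions 1 and 2 hold and $0<\gamma\le1$. There are constants $c,C>0$ such that, whenever $\max(D_0,1)\le D\le c\log n/\log\log n$ and $B\ge(\log n)^{CD}$,*

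$$\|\hat\theta-\theta\|=O_p\big(n^{-\min(\gamma,1/2)}(\log n)^{CD}\big).$$

*Proof:*
By (3.4) and (3.5), it suffices to bound $\hat q$ from below. Fix $k$ and $F$. Let $\mathcal G$ be the event that a tree is regular and $G_k$ is a trimmed node.

*Step 1. The signal.* Let $r=1.01$ and $t_0=n^{1/4}$. Let $t_1$ be the least number of the form $r^jt_0$, with $j$ an integer, that is at least $2^{D+1}t_0$. Then $t_1\le n^{1/3}$ for large $n$. For a constant $\Lambda$ chosen below, put

$$\alpha(t)=\Lambda u\sqrt t\,\sin\big(2\pi\log_r(t/t_0)\big)\times\begin{cases}4,&t_0\le t\le rt_0,\\1,&rt_0<t\le t_1,\end{cases}$$

and $\alpha(t)=0$ elsewhere. This function is continuous and piecewise smooth, with $|\alpha'(t)|\le C\Lambda u/\sqrt t$.

Let $\tau\le2^Dt_0$ and $\bar\tau=\max(\tau,t_0)$. For every $t\ge2\bar\tau$,

$$\frac{|\alpha(t)-\alpha(\tau)|}{\sqrt{t-\tau}}\le\sqrt2\,\Lambda u+\frac{|\alpha(\tau)|}{\sqrt{\bar\tau}}.\tag{3.12}$$

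On the other hand, some $t^*\in[r^{1/4}\bar\tau,r^2\bar\tau]$ satisfies

$$\frac{|\alpha(t^*)-\alpha(\tau)|}{\sqrt{t^*-\tau}}\ge4\Lambda u+\frac{|\alpha(\tau)|}{\sqrt{\bar\tau}}.\tag{3.13}$$

If $\tau\le t_0$, take $t^*=r^{1/4}t_0$. Otherwise take $t^*\in[r\tau,r^2\tau]$ at which the sine is $\pm1$ with sign opposite to $\alpha(\tau)$, and use $t^*-\tau\le\tau/16$.

*Step 2. The tilt.* Since $V$ is nondegenerate, there is a bounded function $\phi$ with $E\phi(V)=0$ and $EV\phi(V)=1$. For $z\in R_k$, let $t(z)$ be the position of the cut through $z$ parallel to $F$. Define

$$g_i=\mathbf 1\{Z_i\in R_k\}\,\alpha'(t(Z_i))\,\frac{\phi(V_i)\operatorname{sign}(\varepsilon_i)}{E[|\varepsilon_i|\mid Z_i]},\qquad\mathcal L=\prod_i(1+g_i).$$

For large $n$, $|g_i|\le1/2$. Let $Q$ be the law with density $\mathcal L$. Since $E[\mathcal L\mid\text{data}]=1$, the data have the same law under $Q$ and $P$. By construction, $E_QS(F_t)=\alpha(t)$. Moreover,

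$$E\mathcal L^2=(1+Eg_1^2)^n\le\exp\Big(C\int\alpha'(t)^2dt\Big)\le(\log n)^{C\Lambda^2D}=:H_n.$$

Once $\Lambda$ is fixed, choose $c$ in the theorem so that $H_n\le n$. By the Cauchy–Schwarz inequality, the tree is then regular with $Q$-probability tending to one.

Lemmas 2 and 3 also hold under $Q$. Apart from regularity, their proofs use only the covariates and the observations in $R^\flat$ or within $C\ell/n$ of a group boundary. With probability tending to one, the tilt affects none of these observations. The law of $M^\flat$ is unchanged as well.

Under $Q$ the triples $(Z_i,\varepsilon_i,V_i)$ remain i.i.d., each with density at most $3/2$ relative to $P$. The proof of Lemma 1(b), applied to centered sums, gives

$$|S(F_t)-\alpha(t)|\le Cu\sqrt{\max(t,t_0)}\quad\text{for all }t,$$

with $Q$-probability tending to one. Here $C$ does not depend on $\Lambda$.

*Step 3. The path of the tree under $Q$.* Consider a trimmed node with $\tau\le2^Dt_0$. For $t=t^*$ and for $2\bar\tau\le t\le\ell n^{1/3}$, we have $t-\tau\ge(1-r^{-1/4})t$. By Lemma 3(a), $\sqrt\mu\,\mathcal C$ at these positions is within $C_1u$ of $|\alpha(t)-\alpha(\tau)|/\sqrt{t-\tau}$. By Lemma 3(b), cuts beyond $\ell n^{1/3}$ and cuts not parallel to $F$ have $\sqrt\mu\,\mathcal C\le C_1u$.

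These bounds hold simultaneously for all such nodes, with $Q$-probability tending to one. The constant $C_1$ does not depend on $\Lambda$ or $D$. Take $\Lambda=2C_1$. By (3.12) and (3.13), the chosen cut is parallel to $F$ and has position below $2\bar\tau$. After $j\le D$ cuts the position is at most $2^jt_0$. Hence $Q(\mathcal G)\to1$.

*Step 4. Return to the original law.* The conditional Cauchy–Schwarz inequality gives

$$Q(\mathcal G\mid\text{data})^2\le P(\mathcal G\mid\text{data})\,E[\mathcal L^2\mid\text{data}].$$

The left side tends to one in probability, and the last factor is $O_p(H_n)$. So $P(\mathcal G\mid\text{data})\ge1/(H_n\log n)$ with probability tending to one.

If $B\ge H_n\log^2n$, Chebyshev's inequality, applied to each of the $2K$ faces, gives $\hat q\ge1/(2H_n\log n)$ with probability tending to one. Substituting in (3.4) and (3.5) completes the proof. Q.E.D.

## 4 Conclusion

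In a model with finitely many greedily identifiable groups, the weights of a moment forest determine its uniform rate. At fixed depth, and with errors identically distributed within groups, inverse-variance weights reproduce the oracle even though the trees keep splitting on noise. Inverse standard errors attain the parametric rate up to logarithms. Every weaker power loses a polynomial factor once the trees are deeper than needed. With enough trees, the upper bounds on the exponent survive heteroskedasticity and depth $o(\log n/\log\log n)$.

The results are asymptotic for a fixed distribution, and they concern the moment function $Y-\theta$. We have not treated nonlinear or overidentified moments, random selection of splitting variables, or smoothly varying parameters. In the last two cases a large leaf can be biased, and weighting by precision would have to be balanced against that bias.
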